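\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lp}{\mathcal{L}_P}
\newcommand{\Rh}{\widehat{R}_1}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Rbar}{\overline{\mathcal{R}}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{Reciprocal stability: the Leave-one-Out estimates the misclassification error of Ridge, but not of the SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove distribution-free and dimension-free bounds for the Leave-one-Out estimator of the misclassification error of the kernel Ridge classifier, with no margin or density assumption. Averaged over $\sqrt n$ consecutive sample sizes, its mean squared error is $O(n^{-1/2})$ once the normalised regularisation parameter is at least of order $\log(n)/n$. This rate is optimal, and the averaging cannot be dropped. A slower polynomial rate holds for every cost of bounded variation. It requires nothing of the response and depends only logarithmically on the regularisation. The proofs replace $L^q$ stability by a weaker notion, reciprocal stability. No such guarantee holds for the support vector machine: although it is uniformly stable, with probability close to $1/2$ its Leave-one-Out error can be $0$ while its true error is close to $1$.
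\end{abstract}

\section{Introduction}

The Leave-one-Out (LoO) error count is a standard tool for assessing and tuning kernel classifiers, especially the Ridge (least squares) classifier, for which it has a closed form. Only for a few algorithms is it known to be close to the true error under every distribution. This was proved for the $k$-nearest neighbors rule, with mean squared error $O(\sqrt k/n)$ \citep{RW78,DW79a}, and for certain potential function rules, with mean squared error $O(n^{-1/2})$ \citep{DW79b}. \citet{KR99} treat empirical risk minimisers over VC classes.

For regularised algorithms the theory rests on stability. \citet{BE02} introduced uniform stability. \citet{CG16} proposed the weaker $L^q$ stability and gave two examples: nearest neighbors under the $0$--$1$ cost, and Ridge under the quadratic cost. The resulting bounds have since been sharpened considerably \citep{AS19,FV19,BKZ20,YL23,NN26}.

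All these bounds require the \emph{cost} to be stable. For a kernel machine it is the real-valued \emph{prediction} that is known to be stable, and an arbitrarily small change in a prediction can reverse its sign. Ridge under the $0$--$1$ cost is therefore not covered. The usual remedy is a margin cost \citep{BE02}, which bounds the error from above but does not estimate it. Similarly, the two-sided bounds of \citet{CG23} for the support vector machine (SVM) concern the probability that a new point changes the support vectors. Other work on discontinuous costs assumes a noise density \citep{SL23} or a model in proportional asymptotics \citep{PRT22,GCC25}.

\paragraph{Main contributions.}
Let $\Delta_m$ be the LoO estimator minus the prediction error at sample size $m$. Let the features have norm at most $B$ in a Hilbert space, and let $\Lambda$ be the penalty added to the sum of the losses.
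\begin{enumerate}
\item For the Ridge classifier with the $0$--$1$ cost, every distribution and every $\Lambda\ge B^2\log n$,
\[
\sum_{m=n}^{n+\lceil\sqrt n\rceil}\E[\Delta_m^2]\le C,
\]
where $C$ is a numerical constant (Theorem~\ref{thm.ridge}). To our knowledge this is the first distribution-free and dimension-free guarantee of the Devroye--Wagner type for this classifier. It is sharp: a constant total error can be spread over the window, or carried by one sample size (Proposition~\ref{prop.sharp}).
\item For every $\Lambda>0$, every response and every cost of bounded variation, the average of $\E[\Delta_m^2]$ over $n\le m\le 2n$ is $O(n^{-1/4}\log^{3/4}(2+B^2/\Lambda))$ (Theorem~\ref{thm.ridge}). In particular any polynomially small penalty is allowed.
\item For the SVM and any $\Lambda=o(n)$, there is a distribution under which $|\Delta_m|=1-o(1)$ with probability $1-o(1)$, for each $m\in[n,2n]$ (Theorem~\ref{thm.svm}). The first two results thus cannot be deduced from stability of the predictions.
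\end{enumerate}

Section~\ref{sec.stab} defines reciprocal stability and bounds it for Ridge, which is the core of the work. Section~\ref{sec.mom} deduces the moment bounds. Section~\ref{sec.pac} contains the PAC statements and the lower bounds. Open questions are in Section~\ref{sec.persp} and auxiliary lemmas in Appendix~\ref{app}.

\section{Stability of learning algorithms under discontinuous costs}\label{sec.stab}

\subsection{Framework and notation}

Let $\D_m=(Z_1,\dots,Z_m)$ be i.i.d.\ copies of $Z=(X,Y)\sim P$, with $X$ in a separable Hilbert space with norm $|\cdot|$ and $Y\in\R$. Algorithms $\A$ are symmetric, $c(f,z)$ is the cost of a predictor $f$ at $z$, and $\tau_i(\D_m)$ is the sample without $Z_i$. Set $\Lp(f)=\E[c(f,Z)]$ and
\[
\Rh(\A,\D_m)=\frac1m\sum_{i=1}^m c\big(\A(\tau_i(\D_m)),Z_i\big),\qquad
\Delta_m=\Rh(\A,\D_m)-\Lp(\A(\D_m)).
\]
Throughout, $n\ge2$ and $w$ are integers with $\sqrt n\le w\le n$, and
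\[
\Err(n,w)=\frac1{w+1}\sum_{m=n}^{n+w}\E[\Delta_m^2].
\]
This is the mean squared error of LoO for a user who holds $n+w$ observations and first discards a uniformly random number of them between $0$ and $w$. The letters $C,c_0$ denote positive numerical constants whose values may change.

The Ridge algorithm $\A_\Lambda$ outputs $f=\scal{\beta,\cdot}$, where $\beta$ minimises
\[
\sum_i\big(Y_i-\scal{\beta,X_i}\big)^2+\Lambda|\beta|^2 .
\]
Here $\Lambda$ plays the role of $n\lambda$ in \citet{CG16}. Unlike them, we keep $\Lambda$ fixed when a point is removed, as in the usual closed formula for LoO.

\subparagraph{Assumption.} Our only standing assumption is
\begin{equation}\label{XBd}
|X|\le B\quad\text{a.s.}\tag{\textbf{XBd}}
\end{equation}

A \emph{threshold cost at level $t>0$} is either $\ind\{y-f(x)\ge t\}$ or $\ind\{y-f(x)>t\}$. Classification is a special case. Indeed, if $Y\in\{-1,1\}$, replacing $(X,Y)$ by $(YX,1)$ leaves $\beta$ unchanged and turns the $0$--$1$ cost $\ind\{yf(x)\le0\}$ into a threshold cost at level $1$.

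\subsection{A weaker notion of stability: reciprocal stability}

Let $Z,Z'\sim P$ be independent of each other and of $\D_m$. The effect of $Z'$ on $Z$ is
\[
\delta(Z\mid Z')=c\big(\A(\D_m,Z'),Z\big)-c\big(\A(\D_m),Z\big),
\]
where $\A(\D_m,Z')$ is trained on all $m+1$ points. The $L^q$ stability of \citet{CG16} is $\mathcal S_q(\A,m+1)=\|\delta(Z\mid Z')\|_q$.

\begin{defn}[Reciprocal stability]
The reciprocal stability of $\A$ at sample size $m$ is
\[
\Rec(m)=\E\big|\delta(Z\mid Z')\,\delta(Z'\mid Z)\big| .
\]
We write $\Rbar_N$ for the mean of $\Rec(M)$ when $M\sim\mathrm{Bin}(N-2,1/2)$, and $\Rbar(n,w)$ for the average of $\Rbar_N$ over $2n\le N\le 2n+2w$.
\end{defn}

By the Cauchy--Schwarz inequality, $\Rec(m)\le\mathcal S_2(\A,m+1)^2$. For a cost with values in $\{0,1\}$, say that $Z'$ \emph{flips} $Z$ if $\delta(Z\mid Z')\neq0$. Then $\mathcal S_q^q$ is the probability that $Z'$ flips $Z$, for every $q$. In contrast, $\Rec(m)$ is the probability that each flips the other.

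\subsection{The Ridge algorithm is reciprocally stable}

\begin{thm}\label{thm.stab}
Assume \eqref{XBd}, and consider $\A_\Lambda$ with a threshold cost at level $t>0$.
\begin{enumerate}
\item[(i)] If $\Lambda\ge B^2$, then for every $N\ge4$,
\[
\Rbar_N\le\frac{C}{\sqrt N}\bigg(1+\frac{B\|Y\|_2}{t}\sqrt{\frac{\log N}{\Lambda}}\bigg).
\]
\item[(ii)] For every $\Lambda>0$, with $L=2+\log(1+B^2/\Lambda)$,
\[
\Rbar(n,w)\le C\,L^{3/4}\,w^{-1/4}.
\]
\end{enumerate}
\end{thm}

No polynomial rate holds for $L^q$ stability in this generality, however large the penalty. The following is proved in Appendix~\ref{app}.

\begin{prop}\label{prop.unstable}
For every large $n$ and every $\Lambda>0$, there is a distribution with $|X|\le2$ and $Y\in\{0,1\}$ such that, for the cost $\ind\{y-f(x)\ge1\}$,
\[
\mathcal S_1(\A_\Lambda,m)\ge c_0/\sqrt{\log n}\qquad(n\le m\le 2n).
\]
\end{prop}

The idea behind Theorem~\ref{thm.stab} is as follows. When two points flip each other, one of them typically has a residual close to $t$, hence positive. The direction in which such a point pushes a prediction is the sign of a residual in an auxiliary Ridge problem. Residual signs never flip each other. The resulting orthogonality replaces the anti-concentration that a density assumption would provide.

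\paragraph{Notation for the proof.}
Fix points $(x_i,y_i)$, $i\in U=\{1,\dots,N\}$, with $|x_i|\le B$. Let $K_{ij}=\scal{x_i,x_j}+\Lambda\ind\{i=j\}$. For $T\subset U$ and $i,j\notin T$, put
\[
r_i(T)=y_i-K_{iT}K_{TT}^{-1}y_T,\qquad K_{ij}(T)=K_{ij}-K_{iT}K_{TT}^{-1}K_{Tj}.
\]
Thus $r_i(T)$ is the residual at $i$ of Ridge trained on $T$. Omitting the argument $T$, set $\sigma_i^2=K_{ii}(T)$ and, for $i\ne j$,
\[
\rho_{ij}=\frac{K_{ij}(T)}{\sigma_i\sigma_j},\qquad a_{ij}=\frac{K_{ij}(T)}{\sigma_j^2}=\rho_{ij}\frac{\sigma_i}{\sigma_j}.
\]
The usual rules for Schur complements give
\begin{equation}\label{eq.update}
r_i(T\cup j)=r_i(T)-a_{ij}\,r_j(T),\qquad \sigma_i^2(T\cup j)=(1-\rho_{ij}^2)\,\sigma_i^2(T).
\end{equation}
By Woodbury's identity, $K_{ij}(T)=\Lambda\ind\{i=j\}+\scal{x_i,P_Tx_j}$, where $P_T=\Lambda(\Lambda I+\sum_{l\in T}x_l\otimes x_l)^{-1}$ satisfies $0\preceq P_T\preceq I$. The Cauchy--Schwarz inequality then yields
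\begin{equation}\label{eq.range}
\Lambda\le\sigma_i^2\le\Lambda+B^2,\qquad |\rho_{ij}|\le\frac{B^2}{B^2+\Lambda}<1,\qquad |a_{ij}|\le\frac{B}{2\sqrt\Lambda}.
\end{equation}

Let $(\eps_j)_{j\in U}$ be independent uniform signs and $S=\{j:\eps_j=1\}$. For a function $u$ of the signs, let $\partial_ju=\frac12(u|_{\eps_j=1}-u|_{\eps_j=-1})$. We say that \emph{$j$ flips $i$} if the cost at $i$ changes when $j$ is added to the training set $S\setminus\{i,j\}$. In the next four lemmas only the signs are random.

\begin{lem}\label{lem.two}
Let $i\ne j$ and $T=S\setminus\{i,j\}$.
\begin{enumerate}
\item[(a)] It is impossible that both $\ind\{r_i(T\cup j)>0\}\ne\ind\{r_i(T)>0\}$ and $\ind\{r_j(T\cup i)>0\}\ne\ind\{r_j(T)>0\}$.
\item[(b)] If $i$ and $j$ flip each other and $|\rho_{ij}|\le1/2$, then $r_i(T)$ or $r_j(T)$ lies in $[t/2,2t]$.
\end{enumerate}
\end{lem}

Part (a) is the two-dimensional case of the unique sink property from linear complementarity \citep{SW78}.

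\begin{proof}
Write $r_i,r_j$ for the residuals at $T$, and $d_i,d_j$ for the absolute values of their changes. By \eqref{eq.update}, $d_id_j=\rho_{ij}^2|r_i||r_j|$.

In (a) we would have $d_i,d_j>0$, $|r_i|\le d_i$ and $|r_j|\le d_j$. This forces $\rho_{ij}^2\ge1$, contradicting \eqref{eq.range}.

In (b) one of the two indices, say $j$, satisfies $d_j\le|r_j|/2$. Since $j$ is flipped, $|r_j-t|\le|r_j|/2$. Hence $r_j\in[2t/3,2t]$.
\end{proof}

Now fix $v\in U$ and put $U_v=U\setminus\{v\}$. For $j\in U_v$, abbreviate $r_j=r_j(S\setminus\{v,j\})$ and $\sigma_j=\sigma_j(S\setminus\{v,j\})$. In view of Lemma~\ref{lem.two}(b), we want to bound
\[
\Pi_v=\sum_{j\in U_v}\P\big(j\text{ flips }v,\ r_j\in[t/2,2t]\big).
\]
Let $s_j=1$ if $K_{vj}(S\setminus\{v,j\})<0$, and $s_j=-1$ otherwise. None of $r_j,\sigma_j,s_j$ depends on $\eps_j$. The next lemma uses an integration by parts familiar from the study of polynomial threshold functions \citep{DHK10}.

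\begin{lem}\label{lem.pivot}
For distinct $j,l\in U_v$ we have $\partial_ls_j\,\partial_js_l=0$ identically. Moreover, let $\varphi:\R\to[0,1]$ vanish on $(-\infty,0]$ and equal $1$ on $[1/2,2]$. Then
\[
\Pi_v\le\Big\|\sum_{j\in U_v}\eps_js_j\varphi(r_j/t)\Big\|_2 .
\]
\end{lem}

\begin{proof}
The number $-K_{vj}(T)$ is the residual at $j$ of Ridge trained on $T$ with the responses $(-K_{lv})_{l\in U_v}$. Lemma~\ref{lem.two}(a), applied to these responses, gives the first claim.

Let $h\in\{0,1\}$ be the cost at $v$ of Ridge trained on $S\setminus\{v\}$. It is nondecreasing in the residual at $v$. If $r_j>0$, then \eqref{eq.update} shows that $s_j\partial_jh\ge0$, so $\ind\{j\text{ flips }v\}=2s_j\partial_jh$. Therefore
\[
\Pi_v\le\sum_j\E\big[2s_j\varphi(r_j/t)\,\partial_jh\big]
=\E\Big[(2h-1)\sum_j\eps_js_j\varphi(r_j/t)\Big],
\]
and $|2h-1|=1$.
\end{proof}

\begin{lem}\label{lem.energy}
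If $\Lambda\ge B^2$, then $\sum_{j\ne l\in U_v}\E[(\partial_lr_j)^2]\le64B^2\Lambda^{-1}\sum_{j\in U}y_j^2$.
\end{lem}

\begin{proof}
Let $V=S\setminus\{v\}$ and $H=I-\Lambda K_{VV}^{-1}$, so that $0\preceq H\preceq I$. For $j\in V$, block inversion gives $1-H_{jj}=\Lambda/\sigma_j^2$ and $r_j=((I-H)y_V)_j/(1-H_{jj})$. By \eqref{eq.range} and $H^2\preceq H$,
\[
\sum_{l\in V}H_{jl}^2\le H_{jj}\le\min\Big(\frac12,\frac{B^2}{\Lambda}\Big),\qquad \sum_{j\in V}r_j^2\le4\sum_{j\in V}y_j^2 .
\]
Take distinct $j,l\in V$ and $T=V\setminus\{j,l\}$. The $\{j,l\}$ block of $K_{VV}^{-1}$ is the inverse of the $\{j,l\}$ block of $K(T)$. Hence $a_{jl}=H_{jl}/(1-H_{jj})$.

By \eqref{eq.update}, $r_j=r_j(T)-a_{jl}r_l(T)$, and symmetrically for $r_l$. Since $|a_{jl}|,|a_{lj}|\le1/2$, we get $|r_l(T)|\le2\max(|r_j|,|r_l|)$. It follows that
\[
(\partial_lr_j)^2=\tfrac14a_{jl}^2\,r_l(T)^2\le4H_{jl}^2(r_j^2+r_l^2).
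\]
Summing over distinct $j,l\in V$ gives at most $32B^2\Lambda^{-1}\sum_{j\in V}y_j^2$. Now take expectations. Each index belongs to $V$ with probability $1/2$, and $\partial_lr_j$ is independent of the event $\{j,l\in V\}$, which has probability $1/4$.
\end{proof}

Lemma~\ref{lem.energy} is not available for small $\Lambda$ or heavy-tailed responses. In that case we group the points according to the size of $\sigma_j$.

\begin{lem}\label{lem.scales}
For every $\Lambda>0$, with $\rho_{jl}$ evaluated at $S\setminus\{v,j,l\}$,
\[
\Pi_v^2\le L\Big(N+25\sum_{j\ne l\in U_v}\E|\rho_{jl}|\Big).
\]
\end{lem}

\begin{proof}
Choose $\varphi$ in Lemma~\ref{lem.pivot} to be $2$-Lipschitz and zero outside $(0,3)$. Put $\ell_j=\log(\sigma_j^2/\Lambda)\in[0,L-2]$ and
\[
u_j^k=s_j\,\varphi(r_j/t)\,(1-|\ell_j-k|)_+,\qquad k=0,\dots,\lceil L-2\rceil .
\]
There are at most $L$ values of $k$. Also $\sum_ku_j^k=s_j\varphi(r_j/t)$ and $\sum_k|u_j^k|\le1$. By Lemma~\ref{lem.pivot}, the Cauchy--Schwarz inequality and Lemma~\ref{lem.iso},
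\[
\Pi_v^2\le L\sum_k\Big\|\sum_j\eps_ju_j^k\Big\|_2^2\le L\Big(N+\sum_{j\ne l}\E[J_{jl}]\Big),
\qquad J_{jl}=\sum_k|\partial_lu_j^k\,\partial_ju_l^k| .
\]
It remains to show that $J_{jl}\le25\rho$, where $\rho=|\rho_{jl}|$. Since $J_{jl}\le1$, we may assume $\rho\le1/8$ and $J_{jl}\ne0$. Then for some $k$, $u_j^k$ is nonzero for one value of $\eps_l$, and $u_l^k$ is nonzero for one value of $\eps_j$.

Let $T=S\setminus\{v,j,l\}$. By \eqref{eq.update}, adding $l$ changes $\ell_j$ by $|\log(1-\rho^2)|\le\rho$, and symmetrically. So at $T$ we have $|\ell_j-\ell_l|\le2+2\rho$. Both ratios $\sigma_j/\sigma_l$ and $\sigma_l/\sigma_j$ are then at most $e^{9/8}<4$, whence $|a_{jl}|,|a_{lj}|\le4\rho\le1/2$.

One of $r_j(T)$ and $r_j(T\cup l)$ lies in $(0,3t)$. Thus $|r_j(T)|\le3t+|r_l(T)|/2$, and symmetrically. Both residuals at $T$ are therefore at most $6t$ in absolute value, and each changes by at most $24\rho t$.

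By Lemma~\ref{lem.pivot} and symmetry, we may assume $\partial_ls_j=0$. Adding $l$ changes $\varphi(r_j/t)$ by at most $48\rho$, and the vector $((1-|\ell_j-k|)_+)_k$ by at most $2\rho$ in $\ell^1$ norm. Hence $\sum_k|\partial_lu_j^k|\le25\rho$. As $|\partial_ju_l^k|\le1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.stab}]
Let the $N$ points now be i.i.d.\ with law $P$. By Lemma~\ref{lem.two}(b),
\begin{align}
N(N-1)\Rbar_N&=\sum_{i\ne j}\P(i\text{ and }j\text{ flip each other})\notag\\
&\le\sum_{i\ne j}\P\big(|\rho_{ij}|>1/2\big)+2\sum_v\E[\Pi_v],\label{eq.count}
\end{align}
where $\rho_{ij}$ is evaluated at $S\setminus\{i,j\}$.

(i) The first sum in \eqref{eq.count} vanishes by \eqref{eq.range}. Take $\varphi(x)=\min(1,2x_+)$ in Lemma~\ref{lem.pivot}, and apply Lemma~\ref{lem.mult} with $\chi_j=\varphi(r_j/t)$. Since $|\partial_l\chi_j|\le2|\partial_lr_j|/t$, Lemma~\ref{lem.energy} gives
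\[
\Pi_v\le\sqrt N+\frac{CB}{t}\Big(\frac{\log N}{\Lambda}\sum_jY_j^2\Big)^{1/2}.
\]
Take expectations and substitute in \eqref{eq.count}.

(ii) We use a telescoping argument known as pinning or correlation rounding \citep{Mo08,RT12}. Let $\alpha_m=\E[\rho_{ij}(T)^2]$ for $|T|=m$. By \eqref{eq.update}, $\E[\log\sigma_i^2(T)]$ decreases by at least $\alpha_m$ when $|T|$ goes from $m$ to $m+1$. By \eqref{eq.range}, $\sum_m\alpha_m\le L$.

Let $b_N=\E[\alpha_M]$ with $M\sim\mathrm{Bin}(N-2,1/2)$. Since $\sum_{k\ge m}\binom km2^{-k}=2$, we have $\sum_Nb_N\le2L$. From \eqref{eq.count}, Lemma~\ref{lem.scales} and Jensen's inequality,
\[
\Rbar_N\le4b_N+C\sqrt{L/N}+C\sqrt L\,b_{N-1}^{1/4}.
\]
Averaging over $2n\le N\le2n+2w$ and using concavity gives
\[
\Rbar(n,w)\le C\big(L/w+\sqrt{L/n}+L^{3/4}w^{-1/4}\big).
\]
The last term dominates if $L^3\le w$. Otherwise the claim follows from $\Rbar(n,w)\le1$.
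\end{proof}

\section{Deriving moment generalisation bounds from reciprocal stability}\label{sec.mom}

Reciprocal stability is all that LoO needs, provided the sample size may vary by $\sqrt n$.

\begin{thm}\label{thm.general}
For every symmetric algorithm and every cost with values in $[0,1]$,
\[
\Err(n,w)\le C\big(n^{-1}+\Rbar(n,w)\big).
\]
\end{thm}

\begin{proof}
Draw $Z_1,\dots,Z_N$ from $P$ and an independent random subset $S$ as above, and let $M=|S|$. Let $h_i$ be the cost at $Z_i$ of the algorithm trained on $S\setminus\{i\}$, and put $W=\sum_i\eps_ih_i$. By Lemma~\ref{lem.iso},
\[
\E[W^2]\le N+N^2\Rbar_N/4 .
\]
Condition on $S$ and on the training sample $\D=(Z_i)_{i\in S}$. The terms with $i\in S$ add up to $M\Rh(\A,\D)$. Each other $h_i$ has conditional mean $\Lp(\A(\D))$. So the conditional mean of $W$ is $M\Delta_M+(2M-N)\Lp(\A(\D))$, where $\Delta_M$ is computed on $\D$ and $\Delta_0=0$. Since $\E[(2M-N)^2]=N$,
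\begin{equation}\label{eq.binom}
\sum_m\binom Nm2^{-N}m^2\,\E[\Delta_m^2]\le2\E[W^2]+2N\le4N+N^2\Rbar_N/2 .
\end{equation}
Sum \eqref{eq.binom} over $2n\le N\le2n+2w$. For each $m\in[n,n+w]$, at least $\sqrt n$ of these $N$ satisfy $|N-2m|\le\sqrt n$. For those, $\binom Nm2^{-N}\ge c_0/\sqrt n$ by Stirling's formula. Hence
\[
c_0n^2(w+1)\,\Err(n,w)\le(2w+1)\big(16n+8n^2\Rbar(n,w)\big).\qedhere
\]
\end{proof}

\subsection{Application to Ridge classification and regression}

\begin{thm}\label{thm.ridge}
Assume \eqref{XBd} and consider the Ridge algorithm $\A_\Lambda$.
\begin{enumerate}
\item[(i)] Let $Y\in\{-1,1\}$ and $c(f,z)=\ind\{yf(x)\le0\}$. For every $\Lambda\ge B^2$,
\[
\Err(n,w)\le\frac C{\sqrt n}\bigg(1+B\sqrt{\frac{\log n}{\Lambda}}\bigg).
\]
The same holds for real $Y$ and a threshold cost at level $t$, with the factor $B$ in this display replaced by $B\|Y\|_2/t$.
\item[(ii)] Let $Y$ be arbitrary and $c(f,z)=\psi(y-f(x))$, where $\psi:\R\to\R$ has total variation $V_\psi<\infty$. For every $\Lambda>0$,
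\[
\Err(n,w)\le C\,V_\psi^2\,\frac{\big(2+\log(1+B^2/\Lambda)\big)^{3/4}}{w^{1/4}} .
\]
With $V_\psi=1$, this also holds in the classification setting of (i).
\end{enumerate}
\end{thm}

Part (ii) covers the truncated quadratic cost and the coverage of a prediction interval of fixed width. With $w=n$ it gives consistency whenever $\log(1+B^2/\Lambda)=o(n^{1/3})$.

\begin{proof}
For threshold costs at a positive level, both parts follow from Theorems~\ref{thm.stab} and~\ref{thm.general}. This includes classification.

The bound in (ii) does not depend on $t$. Letting $t\downarrow0$ extends it to $\psi=\ind_{(0,\infty)}$. Replacing $Y$ by $-Y$ and $c$ by $1-c$ then extends it to the indicator of any half-line. A nondecreasing $\psi$ with values in $[a,b]$ equals $a+\int_a^b\ind\{\psi>u\}\,du$, and each set $\{\psi>u\}$ is a half-line, $\emptyset$ or $\R$. A general $\psi$ is a difference of two such functions whose variations add up to $V_\psi$. As $\Delta_m$ is linear in the cost, Minkowski's inequality concludes.
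\end{proof}

\section{PAC inequalities for the Leave-one-Out estimator and their limits}\label{sec.pac}

\begin{cor}\label{cor.pac}
Let $Y\in\{-1,1\}$, use the $0$--$1$ cost, and draw $m$ uniformly from $\{n,\dots,n+w\}$, independently of the data. Consider $G$ Ridge classifiers $\A^1,\dots,\A^G$, possibly with different feature maps, each satisfying \eqref{XBd} and $\Lambda\ge B^2\log n$. Then for every $x>0$,
\[
\P\Big(\max_{g}\big|\Rh(\A^g,\D_m)-\Lp(\A^g(\D_m))\big|\ge x\Big)\le\frac{CG}{x^2\sqrt n}.
\]
If $\hat g$ minimises the LoO error, then
\[
\E\Big[\Lp(\A^{\hat g}(\D_m))-\min_g\Lp(\A^g(\D_m))\Big]\le C\sqrt G\,n^{-1/4}.
\]
\end{cor}

\begin{proof}
By Theorem~\ref{thm.ridge}(i), the maximum has second moment at most $CG/\sqrt n$. Markov's inequality gives the first claim. The excess error of $\hat g$ is at most twice that maximum.
\end{proof}

\subsection{Optimality for the Ridge classifier}

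\begin{prop}\label{prop.sharp}
Consider the Ridge classifier with the $0$--$1$ cost.
\begin{enumerate}
\item[(a)] If $X=1$ and $Y$ is a uniform sign, then $\P(|\Delta_m|\ge1/2)\ge c_0/\sqrt m$ for every odd $m$ and every $\Lambda>0$.
\item[(b)] There is a fixed, finitely supported distribution on $\R^2\times\{-1,1\}$ such that, with $\Lambda=(n-\frac12)/56$,
\[
\liminf_{n\to\infty}\P\Big(\Lp(\A_\Lambda(\D_n))=0\ \text{ and }\ \Rh(\A_\Lambda,\D_n)\ge\tfrac14\Big)>0 .
\]
\end{enumerate}
\end{prop}

Part (a) is the well-known majority example \citep[see][]{NUW25}. It shows that, for $\Lambda\ge B^2\log n$ and each fixed $q\ge2$, the worst-case window average of $\E|\Delta_m|^q$ is exactly of order $n^{-1/2}$. In particular, Corollary~\ref{cor.pac} has no exponential version. Part (b) shows that Theorem~\ref{thm.ridge} is false for a single prescribed sample size.

\begin{proof}
(a) The prediction has the sign of the sum of the training labels. With probability at least $c_0/\sqrt m$ this sum is $\pm1$. The true error is then $1/2$ and the LoO error is $1$.

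(b) Let $Y$ be a uniform sign. Let $YX$ be independent of $Y$ and take the values
\[
z_1=(0,1),\qquad z_2=(\tfrac12,-26),\qquad z_3=(\tfrac54,-74)
\]
with probabilities $p=(2,3,2)/7$. For $q\in\R_+^3$ put
\[
A(q)=\tfrac1{56}I+\sum_aq_az_az_a^\top,\qquad\beta(q)=A(q)^{-1}\sum_aq_az_a,\qquad\mu(q)=\scal{\beta(q),z_1}.
\]
The Ridge vector is $\beta(q)$, where $q$ is the vector of counts divided by $n-\frac12$.

The vector $(1,0)$ has residuals $r=(1,\frac12,-\frac14)$, and $\sum_ap_ar_az_a=(\frac1{56},0)$. So $\beta(p)=(1,0)$ and $\mu(p)=0$. The vector $u=(56,1)$ satisfies $\scal{u,z_a}=1/r_a$ for each $a$, and $A(p)u=\kappa z_1$ with $\kappa=3505/56$. Consequently
\[
\frac{\partial\mu}{\partial q_a}(p)=r_a\scal{A(p)^{-1}z_1,z_a}=\frac1\kappa\qquad(a=1,2,3).
\]
Let $q$ correspond to the full sample and $q'$ to the sample with one copy of $z_1$ removed. Their coordinates add up to $1+1/(2n-1)$ and $1-1/(2n-1)$ respectively. Both $\sqrt n(q-p)$ and $\sqrt n(q'-p)$ converge jointly in law to the same centred Gaussian vector $\Gamma$. By Taylor's formula, for some quadratic form $Q$,
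\[
\big(n\mu(q),\,n\mu(q')\big)\longrightarrow\Big(Q(\Gamma)+\frac1{2\kappa},\ Q(\Gamma)-\frac1{2\kappa}\Big)\quad\text{in law}.
\]
Since $\P(|Q(\Gamma)|<1/(2\kappa))>0$, the event $\mu(q)>0>\mu(q')$ has probability bounded away from zero for large $n$. On it, the full rule classifies $z_1$ correctly, but every copy of $z_1$ is a LoO error. In probability, the fraction of such copies tends to $2/7$, and the margins of $z_2,z_3$ tend to $1/2$ and $5/4$.
\end{proof}

\subsection{Failure for the support vector machine}

Let $\A^{\mathrm{svm}}_\Lambda$ output $\scal{\beta,\cdot}$, where $\beta$ minimises
\[
\sum_i\big(1-Y_i\scal{\beta,X_i}\big)_++\frac\Lambda2|\beta|^2 .
\]
When $|X|\le1$, removing one point moves every prediction by at most $1/\Lambda$. In the next theorem this constant may be arbitrarily close to the order $1/n$.

\begin{thm}\label{thm.svm}
Let $0<\Lambda_n=o(n)$, and let $\A=\A^{\mathrm{svm}}_{\Lambda_n}$ with the $0$--$1$ cost. There are finitely supported distributions $P_n$ with $|X|\le1$ such that, for every $\eta\in(0,1/2)$ and uniformly in $m\in[n,2n]$, each of the events
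\begin{align*}
&\big\{\Rh(\A,\D_m)=0,\ \ \mathcal L_{P_n}(\A(\D_m))\ge1-\eta\big\},\\
&\big\{\Rh(\A,\D_m)\ge1-\eta,\ \ \mathcal L_{P_n}(\A(\D_m))\le\eta\big\}
\end{align*}
has probability tending to $1/2$.
\end{thm}

In the construction, a few points on the margin force the SVM to project onto a prescribed polyhedron. We choose the polyhedron so that the sign of almost every prediction records the parity of the number of remaining points. Polytopes with complicated projections were used by \citet{GJM12} to build long SVM regularisation paths.

\begin{proof}
Write $\Lambda=\Lambda_n$. We take $Y$ to be a uniform sign independent of $z=YX$, so only the law of $z$ has to be specified.

\emph{Step 1: a projection that detects parity.}
Let $\gamma,d,\mathcal C_0$ and $p(\cdot)$ be given by Lemma~\ref{lem.zigzag}, and let $J=n^3$. Work in $\R^J\oplus\R e_*\oplus\R^{d+1}$, where $e_1,\dots,e_J$ is the standard basis of $\R^J$ and $|e_*|=1$. Put $u=J^{-1/2}\sum_ae_a$ and
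\[
g_a=\gamma\sqrt J\,e_a+\frac{\gamma}{\sqrt2}\,e_*\qquad(1\le a\le J).
\]
Let $\mathcal C$ be the set of $x$ such that $(\scal{x,u},x')\in\mathcal C_0$, where $x'$ is the $\R^{d+1}$ component of $x$. Let $\mathrm{proj}$ be the projection onto $\mathcal C$. Write
\[
\mathcal C=\{x:\scal{b_k,x}\ge o_k,\ 1\le k\le3d+2\},\qquad|b_k|=1/2 .
\]
Let $\xi$ be a sum of $\nu\in[1,2n]$ vectors $g_a$, and set $s=\gamma\nu=\scal{\xi,u}$. Then $\mathrm{proj}(\xi)$ equals $\xi+(p(s)-s)u$ plus a vector of $\R^{d+1}$. If $g_a$ does not occur in the sum,
\begin{equation}\label{eq.parity}
\scal{\mathrm{proj}(\xi),g_a}=\frac{\gamma s}2+\gamma\big(p(s)-s\big)=\gamma\Big(p(s)-\frac s2\Big),
\end{equation}
which has the sign of $(-1)^{\nu+1}$.

\emph{Step 2: the SVM computes this projection.}
Add a further orthogonal unit vector $e_0$. For a small $\delta>0$, consider three kinds of points $z$:
\[
\text{the anchor }\tfrac12e_0,\qquad\text{the walls }\tfrac12(1-\delta o_k)e_0+b_k,\qquad\text{the probes }\Lambda\delta g_a .
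\]
They lie in the unit ball when $\delta$ is small. Suppose a sample of size at most $2n$ contains every wall and at least $4\Lambda$ anchors. Let $\Lambda\delta\xi$ be the sum of its probes. We claim that the SVM solution is
\[
\beta=2e_0+\delta\,\mathrm{proj}(\xi).
\]
It suffices to write $\Lambda\beta=\sum_i\alpha_iz_i$ with $\alpha_i\in[0,1]$, where $\alpha_i=1$ if $\scal{\beta,z_i}<1$ and $\alpha_i=0$ if $\scal{\beta,z_i}>1$.

The optimality conditions of the projection read $\mathrm{proj}(\xi)=\xi+\sum_k\mu_kb_k$, with $\mu_k\ge0$ and $\mu_k=0$ for inactive constraints. We choose the weights as follows.
\begin{itemize}
\item Probes have margin $O(\delta^2)<1$. Give each of them weight $1$.
\item Wall $k$ has margin $1+\delta(\scal{b_k,\mathrm{proj}(\xi)}-o_k)\ge1$, with equality if $\mu_k>0$. Give one copy the weight $\Lambda\delta\mu_k$, and the other copies weight $0$.
\item Anchors have margin $1$. Share equally among them the total weight $4\Lambda-\Lambda\delta\sum_k\mu_k(1-\delta o_k)$.
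\end{itemize}
Then $\sum_i\alpha_iz_i=\Lambda\beta$. There are finitely many possible $\xi$, so one small $\delta$ keeps all probe margins below $1$ and all weights in $[0,1]$. The claim follows.

\emph{Step 3: the distribution.}
Give the anchor mass $(8\Lambda+\sqrt n)/n$ and each wall mass $n^{-1/2}$. Share the remaining mass $\pi_n$ equally among the probes. Since $d=O(\log n)$, we have $\pi_n\to1$.

With probability tending to $1$, uniformly in $m\in[n,2n]$, the sample contains at least $4\Lambda+1$ anchors, at least two copies of each wall, and $\nu\ge(1-\eta)m$ probes, all distinct. This follows from Chebyshev's inequality and union bounds, the collision probability being at most $2n^2/J$.

On this event, Step 2 applies to $\D_m$ and to every $\tau_i(\D_m)$. Anchors and walls are always classified correctly. By \eqref{eq.parity}, the full rule gives a margin of sign $(-1)^{\nu+1}$ to every unseen probe, and these carry mass $1-o(1)$. Every sampled probe, when left out, receives a margin of sign $(-1)^{\nu}$. So for large $n$ the first event of the theorem occurs when $\nu$ is even, and the second when $\nu$ is odd. Finally,
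\[
\P(\nu\text{ even})=\tfrac12+\tfrac12(1-2\pi_n)^m\to\tfrac12,
\]
because $\pi_n\to1$ and $m(1-\pi_n)\ge\sqrt n$.
\end{proof}

\section{Perspectives}\label{sec.persp}

Ridge and the SVM both have stable predictions, yet only Ridge admits a distribution-free LoO estimate of its misclassification error. Reciprocal stability separates them: by Theorems~\ref{thm.general} and~\ref{thm.svm}, its worst case is bounded away from zero for the SVM.

Several questions remain. We do not know on which side logistic regression and the Lasso fall. We do not claim that the exponent $1/4$ in Theorem~\ref{thm.ridge}(ii) is optimal. Our proofs use a penalty that stays fixed when a point is removed, and do not cover a rescaled one. Lastly, Proposition~\ref{prop.unstable} uses responses equal to $0$, so it leaves open whether the Ridge classifier with labels $\pm1$ has polynomially small $L^1$ stability.

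\appendix
\section{Technical results}\label{app}

In the first two lemmas, $(\eps_j)$ is a family of at most $N$ independent uniform signs. The first is the discrete Skorohod isometry \citep[see][]{Pr08}.

\begin{lem}\label{lem.iso}
If each $u_j$ is a function of the signs that does not depend on $\eps_j$, then
\[
\Big\|\sum_j\eps_ju_j\Big\|_2^2=\sum_j\E[u_j^2]+\sum_{j\ne l}\E[\partial_lu_j\,\partial_ju_l].
\]
\end{lem}

\begin{proof}
For $j\ne l$, write $u_j=a+\eps_l\partial_lu_j$ and $u_l=b+\eps_j\partial_ju_l$. The four coefficients depend on neither $\eps_j$ nor $\eps_l$. Hence $\E[\eps_j\eps_lu_ju_l]=\E[\partial_lu_j\,\partial_ju_l]$.
\end{proof}

The proof of the next lemma is a Fourier variant of the multiscale conditioning of \citet{FV19} and \citet{BKZ20}.

\begin{lem}\label{lem.mult}
Let $s_j\in\{-1,1\}$ and $\chi_j\in[0,1]$ be functions of the signs that do not depend on $\eps_j$. If $\partial_ls_j\,\partial_js_l=0$ identically for all $j\ne l$, then
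\[
\Big\|\sum_j\eps_js_j\chi_j\Big\|_2\le\sqrt N+\Big(8\log_2(2N)\sum_{j\ne l}\E[(\partial_l\chi_j)^2]\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Let $\zeta_j=\eps_js_j$. For any index set $I$, the computation in Lemma~\ref{lem.iso} shows that $(\zeta_j)_{j\in I}$ is orthonormal conditionally on the signs outside $I$.

Expand $\chi_j=\sum_{A\not\ni j}\hat\chi_j(A)\eps_A$, where $\eps_A=\prod_{l\in A}\eps_l$. The constant terms contribute $\|\sum_j\zeta_j\hat\chi_j(\emptyset)\|_2\le\sqrt N$.

For $k\ge0$, let $\chi_j^k$ be the part of the expansion with $2^k\le|A|<2^{k+1}$. Sums over $A$ in the next two displays are restricted to this range. Let $I$ contain each index independently with probability $p=2^{-k-1}$, and put
\[
\phi_j^I=\sum_{A\cap I=\emptyset}(1-p)^{-|A|}\hat\chi_j(A)\eps_A .
\]
This function depends only on the signs outside $I$. Since $\hat\chi_j(A)=0$ when $j\in A$, we have $\E_I[\ind\{j\in I\}\phi_j^I]=p\chi_j^k$. By Jensen's inequality and conditional orthonormality,
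\[
\Big\|\sum_j\zeta_j\chi_j^k\Big\|_2^2\le\frac1{p^2}\E_I\sum_{j\in I}\|\phi_j^I\|_2^2
=\frac1p\sum_{j,A}\frac{\hat\chi_j(A)^2}{(1-p)^{|A|}}\le8\sum_{j,A}|A|\,\hat\chi_j(A)^2 .
\]
The last step uses $(1-p)^{-1/p}\le4$ and $1/p\le2|A|$. There are at most $\log_2(2N)$ relevant values of $k$. Sum over them by the Cauchy--Schwarz inequality, and use $\sum_A|A|\hat\chi_j(A)^2=\sum_l\E[(\partial_l\chi_j)^2]$, where $A$ now ranges over all sets.
\end{proof}

The last lemma relies on the sawtooth approximation of the square function \citep{Ya17}, written as a linear program in the spirit of \citet{BN01}.

\begin{lem}\label{lem.zigzag}
Let $d=\lceil\log_2(4n)\rceil$. There are $\gamma>0$ and a nonempty polytope $\mathcal C_0\subset\R\times\R^{d+1}$, defined by $3d+2$ linear inequalities, with the following property. If $p(s)$ is the first coordinate of the projection of $(s,0)$ onto $\mathcal C_0$, then
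\[
(-1)^{\nu+1}\big(p(\gamma\nu)-\gamma\nu/2\big)>0\qquad(\nu=1,\dots,2n).
\]
\end{lem}

\begin{proof}
Let $F(x)=2\min(x,1-x)$. Let $Q$ be the polytope of all $(x_0,\dots,x_d)$ with $0\le x_k\le F(x_{k-1})$ for $1\le k\le d$. It is defined by $3d$ inequalities. Let $I_k$ be the piecewise linear interpolation of $x^2$ at the multiples of $2^{-k}$ in $[0,1]$.

We first show that, for fixed $x_0\in[0,1]$, the maximum $V_d(x_0)$ of $\sum_{k=1}^d4^{-k}x_k$ over $Q$ equals $x_0-I_d(x_0)$. We have $V_0=0$ and
\[
V_d(x)=\tfrac14\max_{0\le y\le F(x)}\big(y+V_{d-1}(y)\big).
\]
By induction $y+V_{d-1}(y)=2y-I_{d-1}(y)$, which is nondecreasing. So the maximum is attained at $y=F(x)$. The resulting function is linear between consecutive multiples of $2^{-d}$, and at those points it equals $(2F(x)-F(x)^2)/4=x-x^2$. This proves the formula.

Put $\theta(x)=\frac12(x_0-\sum_{k=1}^d4^{-k}x_k)$. For $\omega>0$ let
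\[
\mathcal C_0=\big\{(x_0,\ x_1/\omega,\dots,x_d/\omega,\ \omega+\theta(x)/\omega):x\in Q\big\}.
\]
This set is defined by $3d$ inequalities and one equality. Half the squared distance from $(s,0)$ to such a point is $\frac12(x_0-s)^2+\theta(x)+\omega^2/2+O(\omega^{-2})$, uniformly on $Q$. Hence, as $\omega\to\infty$, $p(s)$ tends to the unique minimiser $p_\infty(s)$ of $\frac12(x-s)^2+\frac12I_d(x)$ over $[0,1]$.

Let $h=2^{-d}$. The slope of $I_d/2$ on $[kh,(k+1)h]$ is $(k+\frac12)h$. So for $s\in[0,1]$,
\[
p_\infty(s)=\begin{cases}kh&\text{if }|s-2kh|\le h/2,\\ s-(k+\frac12)h&\text{if }|s-(2k+1)h|\le h/2.\end{cases}
\]
Thus $p_\infty(s)-s/2$ has the sign of $(-1)^{\nu+1}$ on $(\nu h,(\nu+1)h)$. With $\gamma=h(1+\frac1{4n})$, the point $\gamma\nu$ lies in this interval and in $[0,1]$ for $1\le\nu\le2n$. These finitely many strict inequalities persist for $\omega$ large enough.
\end{proof}

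\begin{proof}[Proof of Proposition~\ref{prop.unstable}]
Let $J=\lfloor n/(8\log n)\rfloor$ and let $e_0,\dots,e_J$ be orthonormal. Give mass $1/4$ to each of $(e_0,1)$ and $(\eta e_J,1)$, where $\eta>0$ is small. For $1\le k\le J$, \emph{link $k$} consists of the two points $(e_{k-1}+e_k,0)$ and $(e_{k-1}-\sqrt2e_k,0)$. Their masses are in the ratio $\sqrt2:1$ and add up to $1/(2J)$. Let $N_k^+,N_k^-$ be their counts in the training sample, and $N_0$ the count of $(e_0,1)$. The cost at $(\eta e_J,1)$ is $\ind\{\beta_J\le0\}$.

When $\eta=0$, the matrix $A=\Lambda I+\sum_iX_iX_i^\top$ is tridiagonal with off-diagonal entries $N_k^+-\sqrt2N_k^-$. By Cramer's rule,
\[
\beta_J=\frac{(-1)^JN_0}{\det A}\prod_{k=1}^J\big(N_k^+-\sqrt2N_k^-\big).
\]
This is nonzero whenever $N_0\ge1$ and every link is represented. Fix $\eta>0$ so small that the sign of $\beta_J$ is unchanged for all such samples of size at most $2n$. The sample $\D_{m-1}$ is of this kind with probability $1-O(n^{-2})$.

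With probability at least $1/4$, $Z_m$ is the first point of some link $k$. Adding it reverses the sign of $\beta_J$ if $N_k^-\ge1$ and $N_k^+=\lfloor\sqrt2N_k^-\rfloor$ in $\D_{m-1}$. The mean $\mu$ of $N_k^-$ is of order $\log n$, and $|N_k^--\mu|\le2\sqrt\mu$ with probability at least $3/4$. Given such a value, $N_k^+$ is binomial with mean $\sqrt2\mu+o(1)$ and variance of order $\log n$. By Stirling's formula it takes the required value with probability at least $c_0/\sqrt{\log n}$. The test point equals $(\eta e_J,1)$ with probability $1/4$, and the result follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abou-Moustafa and Szepesv\'ari(2019)]{AS19} K. Abou-Moustafa and C. Szepesv\'ari. An exponential Efron--Stein inequality for $L_q$ stable learning rules. \emph{ALT}, 2019.

\bibitem[Ben-Tal and Nemirovski(2001)]{BN01} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26, 2001.

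\bibitem[Bousquet and Elisseeff(2002)]{BE02} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.

\bibitem[Bousquet et~al.(2020)]{BKZ20} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. \emph{COLT}, 2020.

\bibitem[Campi and Garatti(2023)]{CG23} M. C. Campi and S. Garatti. Compression, generalization and learning. \emph{JMLR}, 24, 2023.

\bibitem[Celisse and Guedj(2016)]{CG16} A. Celisse and B. Guedj. Stability revisited: new generalisation bounds for the Leave-one-Out. arXiv preprint, 2016.

\bibitem[Devroye and Wagner(1979a)]{DW79a} L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory}, 25, 1979.

\bibitem[Devroye and Wagner(1979b)]{DW79b} L. Devroye and T. Wagner. Distribution-free performance bounds for potential function rules. \emph{IEEE Trans. Inform. Theory}, 25, 1979.

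\bibitem[Diakonikolas et~al.(2010)]{DHK10} I. Diakonikolas, P. Harsha, A. Klivans, R. Meka, P. Raghavendra, R. Servedio and L.-Y. Tan. Bounding the average sensitivity and noise sensitivity of polynomial threshold functions. \emph{STOC}, 2010.

\bibitem[Feldman and Vondr\'ak(2019)]{FV19} V. Feldman and J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}, 2019.

\bibitem[G\"artner et~al.(2012)]{GJM12} B. G\"artner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. \emph{J. Comput. Geom.}, 3, 2012.

\bibitem[Gibbs et~al.(2025)]{GCC25} I. Gibbs, J. J. Cherian and E. J. Cand\`es. Correcting the coverage bias of quantile regression. arXiv:2511.00820, 2025.

\bibitem[Kearns and Ron(1999)]{KR99} M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Comput.}, 11, 1999.

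\bibitem[Montanari(2008)]{Mo08} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.

\bibitem[Nachum et~al.(2025)]{NUW25} I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

\bibitem[Nguyen-Cung and Nguyen(2026)]{NN26} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem[Patil et~al.(2022)]{PRT22} P. Patil, A. Rinaldo and R. J. Tibshirani. Estimating functionals of the out-of-sample error distribution in high-dimensional ridge regression. \emph{AISTATS}, 2022.

\bibitem[Privault(2008)]{Pr08} N. Privault. Stochastic analysis of Bernoulli processes. \emph{Probab. Surveys}, 5, 2008.

\bibitem[Raghavendra and Tan(2012)]{RT12} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

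\bibitem[Rogers and Wagner(1978)]{RW78} W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.}, 6, 1978.

\bibitem[Steinberger and Leeb(2023)]{SL23} L. Steinberger and H. Leeb. Conditional predictive inference for stable algorithms. \emph{Ann. Statist.}, 51, 2023.

\bibitem[Stickney and Watson(1978)]{SW78} A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. \emph{Math. Oper. Res.}, 3, 1978.

\bibitem[Yarotsky(2017)]{Ya17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.

\bibitem[Yuan and Li(2023)]{YL23} X.-T. Yuan and P. Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. \emph{ICLR}, 2023.

\end{thebibliography}
\end{document}
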